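# Candidate model sets and the consistency of model-averaged multiple imputation under complex sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Goh and Kim (2018) bring model uncertainty into multiple imputation for survey data by drawing a model at every iteration of a data augmentation algorithm. The set of candidate models is left to the analyst. In this paper, we ask which sets can be used. For logistic regression, and for linear regression with known error variance, we show that the method is consistent under every regular design if and only if every maximal candidate contains the true model. The same condition is necessary and sufficient for the algorithm to mix in polynomial time under every regular design. If a maximal candidate omits a relevant variable, then there is an ignorable design, with arbitrarily little nonresponse, under which the stationary probability of that false model tends to one exponentially fast. Adding the union of the candidates restores consistency, even though the added model receives vanishing probability.

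***Key words:*** Bayesian model averaging, Data augmentation, Incompatible conditional distributions, Item nonresponse, Mixing time.

## 1 Introduction

Multiple imputation (Rubin, 1987) is often implemented by data augmentation (Tanner and Wong, 1987), which needs a likelihood for the sample. Under a complex design this likelihood may be unknown. Kim and Yang (2017) replace it by the sampling distribution of a survey-weighted estimator, and Goh and Kim (2018) add a step that draws the model from a set of candidates. Goh and Kim show that their model probabilities concentrate on the true model when the data are complete. They pass to incomplete data by treating the algorithm as a Gibbs sampler for a joint distribution. However, the steps of the algorithm need not be the conditional distributions of any joint distribution, so its limit has to be studied directly.

Earlier work does not determine this limit. Yang, Belin and Boscardin (2005) and García-Donato et al. (2024) combine imputation and model selection within a full Bayesian model. Jiang, Nguyen and Rao (2015) place model selection inside the EM algorithm, and An, Dagdoug and Haziza (2026) study the selection of an imputation model under non-informative sampling. The closest result is that of Liu et al. (2014): iterative imputation with incompatible conditional models is consistent, under regularity conditions, if each model contains the truth. Their algorithm has no model selection step. Clarté et al. (2021) study Gibbs-like samplers based on summary statistics, and Stevenson et al. (2026) give a four-state example in which approximating one update distorts the stationary law. Model choice from summary statistics can be inconsistent (Marin et al., 2014), but that problem does not arise here, because the complete-data choice is consistent.

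In this paper, we show that the answer depends on how the candidates are ordered by inclusion. It is not enough that the true model is a candidate. The method is consistent under every regular design exactly when every maximal candidate contains the true model. This condition holds for all subsets and for a nested sequence. It fails for two non-nested models, and for all models up to a given size unless the true model is the null model. To our knowledge, neither the inconsistency nor the characterization has been noted before.

Section 2 gives the setup and Section 3 describes the algorithm. Section 4 states the results, and Section 5 constructs the designs under which the method fails. Section 6 concludes. All proofs are in the Appendix.

## 2 Basic setup

Let $x=(1,x_1,\ldots,x_d)^T$ and $\theta=(\theta_0,\ldots,\theta_d)^T$, with $d$ fixed. Given the covariates, the responses in the finite population are independent with density
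$$f(y\mid x;\theta)\propto\exp\{y\,x^T\theta-b(x^T\theta)\}$$
at $\theta=\theta^\dagger$. We consider the *logistic case*, $b(\eta)=\log(1+e^\eta)$, and the *normal case*, $b(\eta)=\eta^2/2$.

A model is a set $\kappa\subset\{0,\ldots,d\}$ containing $0$. Its complement is $\bar\kappa$ and its parameter space is $\Theta_\kappa=\{\theta:\theta_{\bar\kappa}=0\}$. The true model is $\tau=\{0\}\cup\{j:\theta_j^\dagger\ne0\}$. We call $\kappa$ *correct* if $\kappa\supset\tau$ and *false* otherwise. The candidate set $\mathcal K$ is fixed and always includes $\tau$. A candidate is *maximal* if no other candidate contains it.

The sample $A$ has size $n$ and consists of respondents $A_{\rm obs}$ and nonrespondents $A_{\rm mis}$, for whom $y_i$ is missing. The sampling weights $w_i$ are scaled to sum to $n$. Given a completed data set, let $\hat\theta$ and $\hat\theta_\kappa$ maximize
$$\ell(\theta)=n^{-1}\sum_{i\in A}w_i\{y_ix_i^T\theta-b(x_i^T\theta)\}$$
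over $\mathbb R^{d+1}$ and $\Theta_\kappa$, respectively.

Their variance estimators $\hat V$ and $\hat V_\kappa$ are as follows. In the logistic case we use the sandwich estimator of Binder (1983). Under Poisson sampling with inclusion probabilities $\pi_i$, it is
$$\hat V_\kappa=I_\kappa^{-1}\Big[\sum_{i\in A}(1-\pi_i)w_i^2\{y_i-b'(x_i^T\hat\theta_\kappa)\}^2x_{i\kappa}x_{i\kappa}^T\Big]I_\kappa^{-1},$$
where $I_\kappa=\sum_{i\in A}w_ib''(x_i^T\hat\theta_\kappa)x_{i\kappa}x_{i\kappa}^T$. In the normal case we use $\hat V_\kappa=I_\kappa^{-1}(\sum_{i\in A}w_i^2x_{i\kappa}x_{i\kappa}^T)I_\kappa^{-1}$, which is the exact variance when selection depends only on $x$.

## 3 Data augmentation with model averaging

Each candidate has a fixed prior probability $p(\kappa)>0$. The prior densities $p(\cdot\mid\kappa)$ are positive and continuous in the logistic case, and flat in the normal case. The Wald statistic of model $\kappa$ is
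$$Q_\kappa=\min_{\theta\in\Theta_\kappa}(\hat\theta-\theta)^T\hat V^{-1}(\hat\theta-\theta)=\hat\theta_{(\bar\kappa)}^T\hat V_{\bar\kappa,\bar\kappa}^{-1}\hat\theta_{(\bar\kappa)},$$
where $\hat\theta_{(\bar\kappa)}$ is the sub-vector of $\hat\theta$ indexed by $\bar\kappa$. Let $\tilde\theta_\kappa$ be the minimizer. Iteration $t$ of the algorithm, as implemented by Goh and Kim (2018), has three steps.

1. (Imputation) Draw $y_i$ from $f(y\mid x_i;\theta^{(t-1)})$ independently for $i\in A_{\rm mis}$.
2. (Model) Using the completed data, draw $\kappa^{(t)}\in\mathcal K$ with probabilities proportional to
$$p(\kappa)\,p(\tilde\theta_\kappa\mid\kappa)\,\det(2\pi\hat V_{\bar\kappa,\bar\kappa})^{-1/2}\exp(-Q_\kappa/2).\tag{1}$$
The determinant is one if $\bar\kappa$ is empty.
3. (Parameter) With $\kappa=\kappa^{(t)}$, set $\theta^{(t)}=\hat\theta_\kappa+\zeta_t$, where $\zeta_t\sim\mathcal N(0,\hat V_\kappa)$ on $\Theta_\kappa$.

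**Remark 1.** In the normal case with selection depending only on $x$, steps 2 and 3 are exactly the partial posterior distributions (7) and (6) of Goh and Kim (2018). No approximation is involved. If the weights are also equal, the algorithm is an ordinary Gibbs sampler.

Under the assumptions below, the chain has a unique stationary law $\Pi_n$ given the observed data. We write $\Pi_n(\kappa)$ for the stationary probability that $\kappa^{(t)}=\kappa$.

The estimator $\hat\theta_{\rm MI}$ is an average over $M$ stationary draws, where $M$ may depend on $n$. Each draw contributes the fit of $\kappa^{(t)}$ to the data imputed from $\theta^{(t)}$.

Fix $r\ge|\theta^\dagger|$. The mixing time $t_{\rm mix}$ is the first $t$ at which the law of $\theta^{(t)}$ is within $1/4$ of its stationary law in total variation, for every starting value with $|\theta^{(0)}|\le r$.

## 4 Main results

A *design* is a sequence of populations, samples and response patterns with $n\to\infty$. We call it *regular* if it satisfies the following assumptions for some constant $C$.

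**Assumption 1.** With probability tending to one, $|x_i|\le C$ and $C^{-1}\le w_i\le C$ for all $i\in A$, and the eigenvalues of $n^{-1}\sum_{A_{\rm obs}}x_ix_i^T$ are at least $C^{-1}$.

**Assumption 2.** The respondents' score satisfies
$$S_{\rm obs}=n^{-1}\sum_{A_{\rm obs}}w_i\{y_i-b'(x_i^T\theta^\dagger)\}x_i=O_p(n^{-1/2}).$$

**Assumption 3.** With probability tending to one, the eigenvalues of $n\hat V$ and of every $n\hat V_\kappa$ lie in $[C^{-1},C]$ for every completion of the data.

Assumption 2 is the usual consequence of missingness at random at the population level, and it allows informative sampling. Assumption 3 follows from Assumption 1 in the normal case. In the logistic case it follows from Assumptions 1 and 2 under Poisson sampling with $\pi_i\le1/2$, because the fits are bounded by Lemma 1(a).

Our first theorem gives a sufficient condition on $\mathcal K$.

**Theorem 1.** *Suppose that every maximal candidate is correct. Under any regular design, in either case,*
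$$\Pi_n(\tau)\to1\ \text{ in probability},\qquad \hat\theta_{\rm MI}-\theta^\dagger=O_p(n^{-1/2}).$$
*Moreover, there are $a,c>0$ such that, with probability tending to one, $t_{\rm mix}\le n^a$ and the false models have total stationary probability at most $e^{-cn}$.*

The proof is given in Appendix B. Under the condition, some correct model has the smallest Wald statistic for every completed data set, however poor the imputations are. The next theorem shows that the condition cannot be weakened.

**Theorem 2.** *Let $\kappa$ be a false maximal candidate and let $\lambda\in(0,1)$. In each of the two cases, there is a regular design with the following properties.*

*(i) Selection and response depend only on $x$, and the nonresponse rate is at most $\lambda$. In the logistic case, all weights are equal.*

*(ii) For some $c>0$, with probability tending to one,*
$$\Pi_n(\kappa)\ge1-e^{-cn},\qquad t_{\rm mix}\ge e^{cn}.$$

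*(iii) For each $j\in\tau\setminus\kappa$, the $j$th component of $\hat\theta_{\rm MI}$ tends to zero in probability, although $\theta^\dagger_j\neq0$.*

The designs are described in Section 5 and the proof is given in Appendix C. Theorem 2 holds for every $\theta^\dagger$ with true model $\tau$ and for all priors allowed in Section 3. For fixed $M$, with probability tending to one, all $M$ sampled models equal $\kappa$. A nonzero coefficient is then estimated by zero, with a variance estimate of zero.

Theorem 2 does not contradict the complete-data result of Goh and Kim (2018, Theorem 2). It shows that their extension to the observed data, and their Theorem 3, do not describe the output of the algorithm for general $\mathcal K$. Combining Theorems 1 and 2 gives the characterization.

**Theorem 3.** *Fix $\mathcal K$, $\theta^\dagger$ and one of the two cases. The following are equivalent.*

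*(a) Every maximal candidate contains $\tau$.*

*(b) Under every regular design, $\Pi_n(\tau)\to1$ in probability.*

*(c) Under every regular design, $\hat\theta_{\rm MI}$ is consistent.*

*(d) Under every regular design, there is an $a$ such that $t_{\rm mix}\le n^a$ with probability tending to one.*

*These statements hold for all $\theta^\dagger$ with $\tau\in\mathcal K$ if and only if one candidate contains all the others.*

For the last assertion, note that a largest candidate is the only maximal one. If there is no largest candidate, there are two maximal ones, and (a) fails when either is true.

For example, let $\mathcal K$ consist of all models with at most $s$ covariates, where $1\le s<d$. Then (a) fails for every $\tau\ne\{0\}$. The simulation of Goh and Kim (2018) uses all subsets, for which (a) always holds.

**Remark 2.** Theorem 1 gives a simple repair: add the union of all candidates to $\mathcal K$, with any positive prior probability. Under the designs of Theorem 2, the added model has stationary probability tending to zero. Yet its presence changes the limit of $\Pi_n(\tau)/\Pi_n(\kappa)$ from zero to infinity. Posterior odds between two models cannot depend on the presence of a third. Hence there are no marginal likelihoods, defined model by model, from which $\Pi_n$ follows by Bayes' theorem.

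## 5 Counterexamples

Let $\kappa$ be a false maximal candidate. Since $\tau\in\mathcal K$, neither of $\kappa$ and $\tau$ contains the other. Put $J=\tau\setminus\kappa$ and fix $l\in\kappa\setminus\tau$. The population has cells $0,\ldots,d$. The covariate vector is constant in each cell and is defined through the linear predictors
$$\eta_j=\begin{cases}\theta_0,&j=0,\\ \theta_0+\theta_l+\mu\,\theta_j/\theta_j^\dagger,&j\in J,\\ \theta_0+\theta_j-\theta_l,&j\in\kappa\setminus\tau,\ j\ne l,\\ \theta_0+\theta_j,&\text{otherwise},\end{cases}$$
where $\mu>0$. The map $\theta\mapsto\eta$ is invertible. The true predictor is $\theta_0^\dagger+\mu$ for $j\in J$ and $\theta_0^\dagger$ for $j\notin\tau$.

Model $\kappa$ leaves $\eta_j$ free for $j\in\kappa$. It imposes $\eta_j=\eta_l$ for $j\in J$, and $\eta_j=\eta_0$ for $j\notin\kappa\cup\tau$. Thus its only error is to pool cell $l$ with the cells in $J$. Nonresponse occurs only in cell $l$.

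**Scenario I (logistic case).** Put $q^\dagger=b'(\theta_0^\dagger)$ and $\omega=(1-q^\dagger)/5$. Cell $l$ has population share $\omega/(d+\omega)$, and every other cell has share $1/(d+\omega)$. We use Poisson sampling with a common inclusion probability $\pi\le1/2$, which may tend to zero. Units in cell $l$ fail to respond independently with probability $\lambda$. The constant $\mu$ is large.

Here the responses in $J$ are nearly all ones, so the Wald statistic against $\kappa$ is a very small multiple of $n$. This is the effect of Hauck and Donner (1977). Once $\kappa$ has been drawn, the imputations in cell $l$ are too large, and they give strong evidence against every other candidate.

**Scenario II (normal case).** Put $\mu=1$. Each cell outside $J$ has the same population size $N_0$, and each cell in $J$ has size $N_0/|J|$. We draw a stratified random sample with $m/|J|$ units from each cell in $J$ and $Rm$ units from every other cell. A fraction $\lambda$ of the sample in cell $l$, chosen at random, does not respond. We may take $\lambda$ rational and let $m\to\infty$ through values for which all counts are integers. The constant $R$ is large.

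Here step 2 weighs the cells by their sample sizes, while step 3 weighs them by their population sizes. The chain enters $\kappa$ at a rate of about $e^{-m/2}$ per iteration, but leaves at a rate of at most about $e^{-(1+\lambda/2)m/2}$.

Both designs are regular and satisfy Theorem 2(i). The smallest example has $\tau=\{0,1\}$, $\kappa=\{0,2\}$ and three cells, with $(x_1,x_2)$ equal to $(0,0)$, $(0,1)$ and $(\mu/\theta_1^\dagger,1)$.

## 6 Concluding remarks

We have characterized the candidate sets for which model-averaged imputation is consistent under every regular design. The practical advice is to include a model that contains all the other candidates, even if it is of no scientific interest. Such a model gives the chain a way out of its own incorrect imputations.

The counterexamples use a large $\mu$ or $R$, and we do not claim that a typical survey is affected. When they apply, a finite run depends on its starting value. A run started at $\theta^\dagger$ stays near it for an exponentially long time, while the stationary law is concentrated elsewhere. We have not treated growing dimension, unknown error variance, or the calibration of Rubin's variance estimator under Theorem 1.

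## Appendix

The proofs compare the rates of entering and leaving a set of states, as in Freidlin and Wentzell (1984) and Ellison (2000). Lemma 2 uses the three-point identity of Chen and Teboulle (1993) and the proximal view of the EM algorithm in Chrétien and Hero (2000).

We condition on the observed data, and $P$ and $E$ refer to the simulation. We assume that the bounds in Assumptions 1 and 3 hold, that $|S_{\rm obs}|\le C_0n^{-1/2}$ for an arbitrary fixed $C_0$, and that $n$ is large. The positive constants $c$ and $C$ may change from line to line. Exponential rates and powers of $n$ do not depend on $C_0$.

Define $\Psi_{\rm obs}(\theta)=n^{-1}\sum_{A_{\rm obs}}w_ib(x_i^T\theta)$, and define $\Psi_{\rm mis}$ similarly. For imputations drawn at $\theta$, put
$$S_{\rm mis}=n^{-1}\sum_{A_{\rm mis}}w_i\{y_i-b'(x_i^T\theta)\}x_i,\qquad S=S_{\rm obs}+S_{\rm mis}.$$
Then
$$\nabla\ell(\vartheta)=S+\nabla\Psi_{\rm obs}(\theta^\dagger)-\nabla\Psi_{\rm obs}(\vartheta)+\nabla\Psi_{\rm mis}(\theta)-\nabla\Psi_{\rm mis}(\vartheta).\tag{2}$$
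Hoeffding's inequality and normal tail bounds give, conditionally on the past,
$$P(|S_{\rm mis}|>s)+P(|\zeta_t|>s)\le Ce^{-cns^2},\qquad s>0.\tag{3}$$
Finally, let $H=n^{-1}\sum_Aw_ix_ix_i^T$, $|\theta|_H^2=\theta^TH\theta$ and $\beta=\min_{j\in\tau\setminus\{0\}}|\theta_j^\dagger|$.

### A Preliminary lemmas

The three lemmas hold for any $\mathcal K$ that includes $\tau$.

**Lemma 1.** *(a) For some $\rho_0<1$ and every model $\kappa$,*
$$|\hat\theta_\kappa|_H\le\rho_0|\theta|_H+C+C|S_{\rm mis}|.$$
*In the logistic case, $|\hat\theta_\kappa|\le C$ for every completion.*

*(b) For every completion, $cn|\hat\theta_{(\bar\kappa)}|^2\le Q_\kappa\le Cn|\hat\theta_{(\bar\kappa)}|^2$. The probability $P_\kappa$ of drawing $\kappa$ in step 2 satisfies, for every $\gamma\in\mathcal K$,*
$$cn^{-d/2}e^{-(Q_\kappa-\min_{\gamma'\in\mathcal K}Q_{\gamma'})/2}\le P_\kappa\le Cn^{(|\gamma|-|\kappa|)/2}e^{(Q_\gamma-Q_\kappa)/2}.$$

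*(c) The chain has a unique stationary law $\Pi_n$. There is an $r_1$ such that $P(|\theta^{(t)}|>r_1)\le e^{-n}$ for all $t$, whether the chain starts from $|\theta^{(0)}|\le r$ or from $\Pi_n$. Under $\Pi_n$, the fourth moments of $\theta^{(t)}$ and of all the fits $\hat\theta_\kappa$ are bounded.*

*Proof.* (a) In the logistic case, write $\ell=\ell_{\rm obs}+\ell_{\rm mis}$. Both parts are nonpositive and $\ell(0)=-\log2$. Thus $\ell(\vartheta)\ge\ell(0)$ implies $\ell_{\rm obs}(\vartheta)\ge-\log2$. The function $\ell_{\rm obs}$ is concave, is strongly concave on the unit ball about $\theta^\dagger$, and has gradient $S_{\rm obs}=o(1)$ at $\theta^\dagger$. Hence $\ell_{\rm obs}(\vartheta)\le-c|\vartheta-\theta^\dagger|$ outside that ball. The fits therefore exist and are bounded.

In the normal case, (2) gives $\hat\theta-\theta^\dagger=H^{-1}\{S+H_{\rm mis}(\theta-\theta^\dagger)\}$, where $H_{\rm mis}=\nabla^2\Psi_{\rm mis}$. By Assumption 1, the operator norm of $H^{-1}H_{\rm mis}$ in $|\cdot|_H$ is at most some $\rho_0<1$. The claim follows because $\hat\theta_\kappa$ is the $H$-orthogonal projection of $\hat\theta$ on $\Theta_\kappa$.

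(b) The bounds on $Q_\kappa$ follow from Assumption 3. In the logistic case $|\tilde\theta_\kappa|\le C|\hat\theta|\le C$. Thus in both cases the prior factors in (1) are bounded above and below, and (1) lies between two constant multiples of $n^{|\bar\kappa|/2}e^{-Q_\kappa/2}$. This gives the bounds on $P_\kappa$.

(c) By (a),
$$|\theta^{(t)}|_H\le\rho_0|\theta^{(t-1)}|_H+C+C|S_{\rm mis}|+C|\zeta_t|.\tag{4}$$
Fix $n$ and a bounded set of values of $\theta^{(t-1)}$. By (a), (b) and (3), the transition kernel on this set dominates a positive multiple of the uniform law on the unit ball of $\Theta_\tau$.

Harris's theorem applies to any chain satisfying $E\{G(\theta^{(1)})\mid\theta^{(0)}\}\le\rho_0G(\theta^{(0)})+C$, with $G\ge0$, whose kernel is minorized on every sublevel set of $G$. Such a chain has a unique stationary law and converges to it in total variation (Hairer and Mattingly, 2011). We take $G=|\cdot|_H$.

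By (3), the last two terms of (4) have bounded $L^n$ norms. Minkowski's inequality gives $\|\theta^{(t)}\|_{L^n}\le C(1+|\theta^{(0)}|)$ for all $t$, and the bound passes to $\Pi_n$ by Fatou's lemma. Markov's inequality and (a) complete the proof. ∎

The next lemma gives one function that is contracted by all correct models.

**Lemma 2.** *There are $\rho_1<1$ and a function $F$ with $c|\theta-\theta^\dagger|^2\le F(\theta)\le C|\theta-\theta^\dagger|^2$ such that the following hold.*

*(a) If the data are imputed at $\theta$, then $F(\hat\theta_\gamma)\le F(\theta)+C|S|^2$ for every correct model $\gamma$, including the full model.*

*(b) If $\kappa^{(t)}$ is correct, then $F(\theta^{(t)})\le\rho_1F(\theta^{(t-1)})+\Xi_t$, where $\Xi_t=C(|S|^2+|\zeta_t|^2)$.*

*Proof.* Let $D(u,v)=\Psi_{\rm mis}(u)-\Psi_{\rm mis}(v)-\nabla\Psi_{\rm mis}(v)^T(u-v)$. Since $0\le b''\le1$, we have $0\le D(u,v)\le C|u-v|^2$.

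Put $\vartheta=\hat\theta_\gamma$ and $e=\vartheta-\theta^\dagger$. Since $e\in\Theta_\gamma$, we have $e^T\nabla\ell(\vartheta)=0$. By Assumption 1, and by Lemma 1(a) in the logistic case, there is a constant $c_0>0$ such that
$$e^T\{\nabla\Psi_{\rm obs}(\vartheta)-\nabla\Psi_{\rm obs}(\theta^\dagger)\}\ge4c_0|e|^2.$$
Direct expansion gives
$$e^T\{\nabla\Psi_{\rm mis}(\vartheta)-\nabla\Psi_{\rm mis}(\theta)\}=D(\theta^\dagger,\vartheta)+D(\vartheta,\theta)-D(\theta^\dagger,\theta).$$
Substituting these in (2), and using $|S||e|\le2c_0|e|^2+|S|^2/(8c_0)$, we obtain
$$D(\theta^\dagger,\vartheta)+2c_0|e|^2\le D(\theta^\dagger,\theta)+|S|^2/(8c_0).$$
Define $F(\theta)=D(\theta^\dagger,\theta)+c_0|\theta-\theta^\dagger|^2$. As $c_0|e|^2\ge cF(\vartheta)$, it follows that
$$(1+c)F(\vartheta)\le F(\theta)+C|S|^2,\tag{5}$$
which proves (a).

Next, $\nabla F(\theta)=\{\nabla^2\Psi_{\rm mis}(\theta)+2c_0I\}(\theta-\theta^\dagger)$. Hence, for any $\epsilon>0$,
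$$F(\vartheta+\zeta)\le F(\vartheta)+C|\zeta|(|e|+|\zeta|)\le(1+\epsilon)F(\vartheta)+C_\epsilon|\zeta|^2.$$
Taking $\epsilon$ smaller than the constant $c$ in (5) proves (b). ∎

**Lemma 3.** *For a small fixed $\delta>0$, the set $T=\{F\le\delta\}$ is disjoint from $\Theta_\kappa$ for every false $\kappa$. If $\theta^{(t-1)}\in T$, then with probability at least $1-e^{-cn}$ the model $\kappa^{(t)}$ is correct and $\theta^{(t)}\in T$.*

*Proof.* A false model omits a coefficient of absolute value at least $\beta$, which gives the first claim. By (3) and Lemma 2(a), $|\hat\theta-\theta^\dagger|^2\le C\delta$ with probability at least $1-e^{-cn}$. For small $\delta$, Lemma 1(b) then gives $Q_\tau\le C\delta n$, and $Q_\kappa\ge c\beta^2n$ for false $\kappa$. So a false model is drawn with probability at most $e^{-cn}$. Finally, $\Xi_t\le(1-\rho_1)\delta$ with probability at least $1-e^{-cn}$, and Lemma 2(b) applies. ∎

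### B Proof of Theorem 1

First, we bound the probability of the false models. The statistic $Q_\kappa$ cannot increase when $\kappa$ is enlarged, so its minimum over $\mathcal K$ is attained at a maximal candidate. That candidate is correct. By Lemma 1(b), a correct model is therefore drawn with probability at least $cn^{-d/2}$, for every completion.

Call an iteration *good* if its model is correct and $\Xi_t\le(1-\rho_1)\delta/2$. By (3), each iteration is good with conditional probability at least $n^{-d/2-1}$. Choose a fixed $k$ with $\rho_1^k\sup_{|\theta|\le r_1}F(\theta)\le\delta/2$. By Lemma 2(b), $k$ good iterations lead from $\{|\theta|\le r_1\}$ into $T$. With $a_1=k(d/2+1)$, this gives
$$P(\theta^{(k)}\in T\mid\theta^{(0)}=\theta)\ge n^{-a_1},\qquad|\theta|\le r_1.\tag{6}$$
At stationarity, the probabilities of entering and leaving $T$ in $k$ iterations are equal. Hence, by (6) and Lemma 3,
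$$n^{-a_1}\,\Pi_n(\theta\notin T,\ |\theta|\le r_1)\le P(\theta^{(0)}\in T,\ \theta^{(k)}\notin T)\le ke^{-cn}.$$
Together with Lemma 1(c), this shows that $\Pi_n(\theta\notin T)\le e^{-cn}$. By Lemma 3, the false models have stationary probability at most $e^{-cn}$.

Second, we bound moments at stationarity. The event that $\kappa^{(t)}$ is false contributes at most $e^{-cn}$ to $EF(\theta^{(t)})$, by Lemma 1(c) and the Cauchy–Schwarz inequality. Lemma 2(b) then gives $EF\le\rho_1EF+C/n$, so $EF\le C/n$. By Lemma 2(a),
$$E|\hat\theta_\gamma-\theta^\dagger|^2\le C/n\quad\text{for every correct }\gamma.\tag{7}$$
Treating the false models by the Cauchy–Schwarz inequality again, we see that each term of $\hat\theta_{\rm MI}$ has mean squared distance at most $C/n$ from $\theta^\dagger$. By convexity, so does their average.

Third, we exclude the overfitted models. Applying (7) to the full model gives $EQ_\tau\le C$. If $\kappa$ strictly contains $\tau$, Lemma 1(b) gives $P_\kappa\le Cn^{-1/2}e^{Q_\tau/2}$. Therefore
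$$\Pi_n(\kappa)\le P(Q_\tau>\tfrac12\log n)+Cn^{-1/4}\to0,$$
and $\Pi_n(\tau)\to1$.

Finally, we bound the mixing time. Start in $T$, and choose $s=O(\log n)$ with $\rho_1^s\delta\le1/n$. By Lemma 3, the next $s$ models are all correct with probability at least $1-se^{-cn}$. Lemma 2(b) and Markov's inequality then give $F(\theta^{(s)})\le C/n$ with probability at least $1/2$.

From such a state, with probability at least $1/2$, the next completion has $|S|\le Cn^{-1/2}$. Then $|\hat\theta_\tau-\theta^\dagger|\le Cn^{-1/2}$, $Q_\tau\le C$ and $P_\tau\ge cn^{-d/2}$. By Assumption 3, the law $\mathcal N(\hat\theta_\tau,\hat V_\tau)$ dominates $c\nu$, where $\nu$ is uniform on $\{\theta\in\Theta_\tau:|\theta-\theta^\dagger|\le n^{-1/2}\}$.

With (6), this shows that the $(k+s+1)$-step kernel dominates $n^{-a_2}\nu$ on $\{|\theta|\le r_1\}$, for a constant $a_2$. Couple the chain with a stationary copy in blocks of $k+s+1$ iterations. By Lemma 1(c), the probability that they have not met after $B$ blocks is at most $(1-n^{-a_2})^B+2Be^{-n}$. Taking $B=\lceil n^{a_2+1}\rceil$ completes the proof. ∎

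### C Proof of Theorem 2

#### C.1 Bounds common to both scenarios

Terms written $o(1)$ depend only on the observed data and tend to zero in probability. In the coordinates $\eta$, the matrix $\hat V$ is diagonal, with entries $v_j$. For $j\ne l$, the estimate $\hat\eta_j$ does not depend on the imputations and is within $o(1)$ of its true value. Put $z=\hat\eta_l-\theta_0^\dagger$ and $\bar v=\max_{j\in\kappa}v_j$.

Evaluating the definition of $Q_\kappa$ at the point with $\eta_j=\hat\eta_j$ for all $j\in\kappa$ gives
$$Q_\kappa\le\sum_{j\in J}(\hat\eta_j-\hat\eta_l)^2/v_j+n\,o(1).\tag{8}$$

Since $\kappa$ is maximal, any other candidate $\gamma$ omits some $j\in\kappa\setminus\{0\}$. By the Cauchy–Schwarz inequality, $Q_\gamma\ge\hat\theta_j^2/\hat V_{jj}$, where $\hat\theta_j$ is the $j$th component of $\hat\theta$. If $j\in\tau$ or $j=l$, then $\hat\theta_j=\hat\eta_j-\hat\eta_0$. Otherwise $\hat\theta_j=\hat\eta_j+\hat\eta_l-2\hat\eta_0$. Thus $\hat\theta_j$ equals $\theta_j^\dagger+o(1)$ or $z+o(1)$, and $\hat V_{jj}\le6\bar v$. Hence
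$$Q_\gamma\ge\{\min(|z|,\beta)-o(1)\}_+^2/(6\bar v),\qquad\gamma\ne\kappa.\tag{9}$$

#### C.2 Scenario I

In this subsection, $c$ and $C$ do not depend on $\mu$. The constants in Lemma 1(b) do, but they are absorbed by the exponential terms for large $n$.

Let $n_j$ be the sample size and $q_j$ the mean of the completed responses in cell $j$. Then $\hat\eta_j=\operatorname{logit}q_j$ and $v_j=(1-\pi)/\{n_jq_j(1-q_j)\}$. The respondents in cell $l$ keep $q_l$ in $[c,1-c]$ for every completion. Hence $|\hat\eta_l|\le C$ and $\bar v\le C/n$. For $j\in J$, we have $1/v_j\le Cne^{-\mu}$.

By (8), every completion satisfies $Q_\kappa\le\epsilon_\mu n$, where $\epsilon_\mu=C(1+\mu)^2e^{-\mu}$. Lemma 1(b) gives
$$P(\kappa^{(t+1)}=\kappa\mid\text{past})\ge e^{-\epsilon_\mu n}.\tag{10}$$

Now suppose that $\kappa^{(t)}=\kappa$. The fitted value of $\eta_l$ is $\operatorname{logit}\bar q$, where $\bar q$ is the pooled mean of the cells in $J\cup\{l\}$. Take $\mu$ so large that $b'(\theta_0^\dagger+\mu)\ge1-\omega$. Cell $l$ holds at most a fraction $\omega/(1+\omega)+o(1)$ of the pooled units. So, for every completion,
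$$\bar q\ge\frac{1-\omega}{1+\omega}-o(1)\ge1-2\omega=q^\dagger+3\omega.$$
Also $\bar q\le1-c$, so the draw of $\eta_l$ in step 3 has variance at most $C/n$.

Outside an event of probability $e^{-cn}$, this draw satisfies $b'(\eta_l)\ge q^\dagger+2\omega$. By Hoeffding's inequality, outside another such event the next imputations have mean at least $q^\dagger+\omega$. Then $q_l\ge q^\dagger+\lambda\omega/2$, so $z\ge c$, and (9) gives $Q_\gamma\ge cn$ for all $\gamma\ne\kappa$. For all large $\mu$, Lemma 1(b) therefore yields
$$P(\kappa^{(t+1)}\ne\kappa\mid\kappa^{(t)}=\kappa,\ \text{past})\le e^{-c_1n},\tag{11}$$
where $c_1>0$ does not depend on $\mu$.

At stationarity, the probabilities of entering and leaving $\kappa$ are equal. By (10) and (11), $1-\Pi_n(\kappa)\le e^{-(c_1-\epsilon_\mu)n}$. We fix $\mu$ so large that $\epsilon_\mu<c_1$.

#### C.3 Scenario II

Here $v_j=1/n_j$ and $n$ is a constant multiple of $m$. Put $\rho=\lambda/2$, and let $u_t=z/\rho$ be computed from the completed data at iteration $t$.

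*Dynamics.* Given $\theta^{(t)}$, the next value of $z$ is normal with mean $\lambda(\eta_l^{(t)}-\theta_0^\dagger)+o(1)$ and variance $\lambda/(Rm)$. Under model $\kappa$, the draw $\eta_l^{(t)}-\theta_0^\dagger$ is normal with mean $\{1+z+o(1)\}/2$ and variance $(1+1/R)/(4m)$. Thus, when $\kappa^{(t)}=\kappa$,
$$u_{t+1}=1+\rho u_t+o(1)+\xi_t,\qquad\xi_t\sim\mathcal N(0,\sigma^2/m),\tag{12}$$
where $\sigma^2=1+(1+4/\lambda)/R$ and $\xi_t$ is independent of the past.

Under any candidate, the fitted $\eta_l$ is a weighted least squares fitted value. It is a linear combination of the $\hat\eta_j$ whose coefficients depend only on the population shares and covariates, and the coefficient of $\hat\eta_l$ lies in $[0,1]$. Hence
$$|u_{t+1}|\le\lambda|u_t|+C+|\xi_t'|,$$
where $\xi_t'$ is conditionally centered normal with variance at most $C/m$, and $C$ does not depend on $R\ge1$. As in Lemma 1(c), the stationary $L^m$ norm of $u_t$ is bounded. So there is a $U\ge3$, not depending on $R$, such that
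$$\Pi_n(|u_t|>U)\le e^{-2m}.\tag{13}$$

*Choice of constants.* Since $\rho>0$, we can fix $\epsilon\in(0,1/4)$ such that
$$\alpha_1=\frac{(1+2\epsilon)^2}{2}<\alpha_2=\frac{(1-2\epsilon)^2(1+\rho)}{2(1+\epsilon)}.$$
Note that $\alpha_2<1$. By (8), $Q_\kappa\le m\{1-\rho u_t+o(1)\}^2+m\,o(1)$. In (9), $\bar v=1/(Rm)$. We can therefore fix $R$ so large that $\sigma^2\le1+\epsilon$, and that $Q_\gamma-Q_\kappa\ge5m$ for all $\gamma\ne\kappa$ whenever $\epsilon\le|u_t|\le U$. Lemma 1(b) gives
$$P(\kappa^{(t)}\ne\kappa\mid u_t)\le e^{-2m}\quad\text{if }\epsilon\le|u_t|\le U,\tag{14}$$
$$P(\kappa^{(t)}=\kappa\mid u_t)\ge e^{-m(1+\epsilon)^2/2}\quad\text{if }|u_t|<\epsilon.\tag{15}$$

*Entry.* Start from $|u_0|\le U$. Suppose that at each iteration $\kappa$ is drawn and the last two terms of (12) have sum at most $\epsilon/2$ in absolute value. Then $u_t$ stays in $[-U,U]$. It increases by at least $1/2$ while $u_t\le-\epsilon$, and $u_t>-\epsilon$ implies $u_{t+1}\ge1-\epsilon$.

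Such a path reaches $[1-\epsilon,\infty)$ within $k=\lceil2U\rceil+1$ iterations, and visits $(-\epsilon,\epsilon)$ at most once on the way. By (14) and (15), the probability of reaching $[1-\epsilon,\infty)$ within $k$ iterations is at least
$$2^{-k}e^{-m(1+\epsilon)^2/2}.\tag{16}$$

*Persistence.* Let $u_s^\circ$ follow (12) at every iteration, starting from $u_0^\circ\ge1-\epsilon$. For $s\ge1$, put $G_s=1+\rho+\cdots+\rho^s\ge1+\rho$. Then $u_s^\circ$ is normal with mean at least $(1-\epsilon)G_s$ and variance at most $\sigma^2G_s/m$. Therefore
$$P(u_s^\circ<\epsilon)\le\exp\{-m(1-2\epsilon)^2G_s/(2\sigma^2)\}\le e^{-\alpha_2m}.\tag{17}$$

*Conclusion.* Run the stationary chain up to time $L=\lceil e^{\alpha_1m}\rceil$. From the first time at which $u_t\ge1-\epsilon$, couple it with $u^\circ$, so that the two agree for as long as $\kappa$ is drawn. Then $\kappa^{(L)}=\kappa$ unless one of the following events occurs by time $L$.

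1. Some $|u_t|$ exceeds $U$.
2. All $|u_t|$ are at most $U$, but $[1-\epsilon,\infty)$ is never reached.
3. A model other than $\kappa$ is drawn at a time when $\epsilon\le|u_t|\le U$.
4. The process $u^\circ$ falls below $\epsilon$.

By (13), (14), (16) and (17),
$$1-\Pi_n(\kappa)\le2(L+1)e^{-2m}+\{1-2^{-k}e^{-m(1+\epsilon)^2/2}\}^{\lfloor L/k\rfloor}+Le^{-\alpha_2m}.$$
Since $(1+\epsilon)^2/2<\alpha_1<\alpha_2<1$, the right side is at most $e^{-cn}$.

#### C.4 The remaining assertions

In both scenarios, we have shown that $\Pi_n(\kappa)\ge1-e^{-cn}$. By Lemma 3, a chain started at $\theta^\dagger$ remains in $T$ for $e^{c'n}$ iterations with probability tending to one, for some $c'>0$. Since $T$ is disjoint from $\Theta_\kappa$, this gives $t_{\rm mix}\ge e^{c'n}$ and proves (ii).

For $j\in\tau\setminus\kappa$, the $j$th component of a fit of $\kappa$ is zero. By Lemma 1(c) and the Cauchy–Schwarz inequality, the $j$th component of $\hat\theta_{\rm MI}$ has mean absolute value at most $C\{1-\Pi_n(\kappa)\}^{1/2}$, which tends to zero. This proves (iii). ∎

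## References

An, Z., Dagdoug, M. and Haziza, D. (2026). Variable selection for linear regression imputation in surveys. arXiv:2603.04576.

Binder, D. A. (1983). On the variances of asymptotically normal estimators from complex surveys. *International Statistical Review* 51, 279–292.

Chen, G. and Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization* 3, 538–543.

Chrétien, S. and Hero, A. O. (2000). Kullback proximal algorithms for maximum-likelihood estimation. *IEEE Transactions on Information Theory* 46, 1800–1810.

Clarté, G., Robert, C. P., Ryder, R. J. and Stoehr, J. (2021). Componentwise approximate Bayesian computation via Gibbs-like steps. *Biometrika* 108, 591–607.

Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies* 67, 17–45.

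Freidlin, M. I. and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems*. Springer.

García-Donato, G., Castellanos, M. E., Cabras, S., Quirós, A. and Forte, A. (2024). Model uncertainty and missing data: an objective Bayesian perspective. arXiv:2410.05893.

Goh, G. and Kim, J. K. (2018). Accounting for model uncertainty in multiple imputation under complex sampling. arXiv:1811.11950.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser.

Hauck, W. W. and Donner, A. (1977). Wald's test as applied to hypotheses in logit analysis. *Journal of the American Statistical Association* 72, 851–853.

Jiang, J., Nguyen, T. and Rao, J. S. (2015). The E-MS algorithm: model selection with incomplete data. *Journal of the American Statistical Association* 110, 1136–1147.

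Kim, J. K. and Yang, S. (2017). A note on multiple imputation under complex sampling. *Biometrika* 104, 221–228.

Liu, J., Gelman, A., Hill, J., Su, Y.-S. and Kropko, J. (2014). On the stationary distribution of iterative imputations. *Biometrika* 101, 155–173.

Marin, J.-M., Pillai, N. S., Robert, C. P. and Rousseau, J. (2014). Relevant statistics for Bayesian model choice. *Journal of the Royal Statistical Society, Series B* 76, 833–859.

Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.

Stevenson, N., Bürkner, P.-C., Heathcote, A. and Radev, S. T. (2026). Semi-amortized Bayesian inference with reusable local posteriors. arXiv:2610.18945.

Tanner, M. A. and Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. *Journal of the American Statistical Association* 82, 528–540.

Yang, X., Belin, T. R. and Boscardin, W. J. (2005). Imputation and variable selection in linear regression models with missing covariates. *Biometrics* 61, 498–506.
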